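# Learning a Task Prior from Short Prompts: Minimax Rates and Length Extrapolation in General Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a prior over tasks can be learned from $T$ tasks with $N$ observations each. In a regular model, fitting every task separately gives an error of order $N^{-1/2}$. Pooling is known to do better for coins and for a few other families with explicit inversion formulas. We prove that this gain requires no such structure. For every model of finite doubling dimension in Hellinger distance and every prior, the Wasserstein risk is $O((N\min\{N,\log T\})^{-1/2})$ once $T$ exceeds a fixed power of $N$. The densities may be nonsmooth and may vanish. A matching lower bound holds for every model containing a line segment and, when $\log T\le N$, for every model containing an analytic arc. In these models, prompts of length $N$ determine the Bayes in-context predictor up to length of order $N\min\{N,\log T\}$ and no further. The estimator simulates a Grover-type iteration on ordinary samples, using signed weights. A second construction gives a weaker polynomial gain under a metric entropy condition alone.

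## 1. Introduction

A sequence model pretrained on many tasks can be viewed as an approximation to the posterior predictive rule of the task distribution (Xie et al., 2022; Müller et al., 2022). Its training data have two sizes: the number $T$ of tasks and the number $N$ of examples per task. A basic question is how far the first can compensate for the second. In particular, can many short prompts reveal how the Bayes predictor behaves on much longer ones?

The answer is known when each task is a coin. The empirical distribution of the estimated biases has Wasserstein error of order $N^{-1/2}$, however many coins are observed. Tian et al. (2017) obtained error $O(1/N)$ from exponentially many coins. Vinayak et al. (2019) established the rate $(N\log T)^{-1/2}$ when $N$ lies between $\log T$ and a small power of $T$. Pooling thus multiplies the effective sample size of a task by $\min\{N,\log T\}$.

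To our knowledge, it has remained open whether this is a property of statistical models in general. There are two obstacles to extending the existing arguments.

First, they invert the observation mechanism explicitly, through polynomial moments or Fourier transforms. A general family of conditional class probabilities has no such inversion. A local Gaussian approximation does not supply one, because deconvolution amplifies the approximation error by a power of $T$.

Second, long prompts are sensitive to small probabilities. An additive error $\varepsilon$ in a probability near zero becomes visible after about $1/\varepsilon$ observations. Extrapolation in length therefore calls for control in Hellinger distance.

We overcome both obstacles. Write $L=\min\{N,\log T\}$. The paper makes three contributions.

1. We prove an oracle inequality for prior estimation in every model of finite Hellinger dimension (Theorem 2). It gives the rate $(NL)^{-1/2}$ for arbitrary priors (Theorem 5). Misspecification enters with a universal constant factor.

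2. We prove a matching lower bound for models containing a segment or, if $\log T\le N$, an analytic arc (Theorem 8). For these models, the largest prompt length at which pretraining can match the Bayes predictor has order $NL$.

3. For an arbitrary model with metric entropy $D_\varepsilon$ at the target accuracy, we improve the single-task squared error bound by a factor $(L/D_\varepsilon)^c$, with a universal $c>0$ (Theorem 11). This includes neural network and nonparametric classes. The exponent $c$ is small, and we do not claim that it is optimal.

## 2. Related Work

### 2.1 Learning Populations and Priors

The closest results are those of Tian et al. (2017) and Vinayak et al. (2019). Related bounds are known for Poisson counts (Han et al., 2018), mixtures of discrete distributions (Li et al., 2015) and deconvolution (Dedecker and Michel, 2013). Lee and Kennedy (2026) study smooth populations of parameters. General observation models have been treated for priors with finitely many atoms (Vandermeulen and Scott, 2019; Wei and Nguyen, 2022). Yang et al. (2015) estimate smooth priors over noiseless VC classes and ask how the risk depends on the number of examples per task. Our results place no restriction on the prior and only a metric restriction on the model.

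### 2.2 Enlargement of the Effective Sample Size

A logarithmic gain in sample size also occurs in estimating entropy and unseen species (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016; Orlitsky et al., 2016). Hao and Orlitsky (2020) obtain it for a broad family of additive properties of discrete distributions. These methods use polynomial approximation in the probability of a single symbol. In our setting, the role of that scalar is played by an element of a general statistical model.

### 2.3 Quantum Arguments in Classical Estimation

Belovs (2019) showed that two distributions at Hellinger distance $\Delta$ can be distinguished with $O(1/\Delta)$ quantum queries. Kothari and O'Donnell (2023) recovered this through a Grover iteration with complex phases. We use their operator, their approximate eigenvector and their test function, and we prove the properties that we need.

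Our simulation step is related to implementing reflections from copies of a quantum state (Lloyd et al., 2014) and to quasiprobability sampling (Pashayan et al., 2015). It uses only classical observations. Wang (2026) applies other quantum arguments to classical estimation of high-order functionals. The tournaments over nets follow Le Cam (1973) and Birgé (2006). Repeating coarse tests more often than fine ones is standard in phase estimation (Higgins et al., 2009).

## 3. Preliminaries

**Notation.** Observations lie in a standard Borel space $\mathcal Z$. All distributions have densities, written in lower case, with respect to a fixed $\sigma$-finite measure. We write $Pf=\int f\,dP$, and $P^n$ for the $n$-fold product. Let

$$h(P,Q)=\|\sqrt p-\sqrt q\|_2,\qquad \mathrm{TV}(P,Q)=\tfrac12\|p-q\|_1 .$$

Then $\mathrm{TV}\le h\le\sqrt2$ and $h^2(P^n,Q^n)\le nh^2(P,Q)$. A *model* $\mathcal P$ is a nonempty set of distributions, and $h(P,\mathcal P)=\inf_{Q\in\mathcal P}h(P,Q)$. The logarithm of the smallest size of an $r$-net of $(\mathcal P,h)$, with centers in $\mathcal P$, is $\mathcal H(r)$. The imaginary unit is $\mathrm i$. Throughout, $T\ge3$ and $L=\min\{N,\log T\}$.

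### 3.1 Pretraining on Short Prompts

Tasks $P_1,\dots,P_T$ are drawn independently from an unknown prior $\pi$, which is a Borel probability measure for the metric $h$. For each task the learner observes a prompt $S_t\sim P_t^N$. The learner knows $\mathcal P$. The loss of an estimate $\hat\pi$ is the Wasserstein distance

$$W(\hat\pi,\pi)=\inf\,\mathbb E\,h(P',P),$$

where the infimum is over couplings of $P'\sim\hat\pi$ and $P\sim\pi$.

A new prompt of length $M$ has law $P_\pi^M=\int P^M\,d\pi(P)$. Applying the product inequality under a coupling gives

$$\mathrm{TV}(P_\pi^M,P_{\pi'}^M)\le\sqrt M\,W(\pi,\pi').\tag{1}$$

### 3.2 The In-Context Risk

A sequential predictor for prompts of length $M$ defines a joint law $\hat P$. By the chain rule, $\log(p_\pi^M/\hat p)$ is its excess log loss over the Bayes predictor, summed over all $M$ positions. For $B\ge2$, define

$$\mathrm{KL}_B(P\|Q)=\int p\,\min\Big\{B,\log\frac pq\Big\},\qquad R_{B,M}(\pi,\hat P)=\mathbb E\,\mathrm{KL}_B(P_\pi^M\|\hat P).$$

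The risk is cumulative and is not divided by $M$. If $Z=(X,Y)$ and all tasks share a known covariate law, the covariate terms cancel, leaving the loss in predicting the labels.

We use the comparison

$$\mathrm{TV}^2\le h^2\le \mathrm{KL}_B\le(B+1)\,\mathrm{TV}.\tag{2}$$

The middle inequality appears in Bos and Schmidt-Hieber (2022, Lemma 3.4) and Liu et al. (2025, Section 5). The last two inequalities follow by integrating

$$2(1-e^{-x/2})\le\min\{B,x\}\le(B+1)(1-e^{-x})_+$$

against $p$, with $x=\log(p/q)$.

## 4. The Risk Bounds for Prior Estimation

We impose one condition on the model.

**Definition 1 (Hellinger Dimension).** The model $\mathcal P$ has dimension at most $D\ge1$ if, for every $r>0$, every ball of radius $r$ in $(\mathcal P,h)$ can be covered by at most $2^D$ balls of radius $r/2$.

The dimension is finite whenever $h(P_\theta,P_{\theta'})\asymp\|\theta-\theta'\|^\alpha$ on a subset of a Euclidean space, for some $\alpha>0$. With $\alpha=1$, this includes regular identifiable models on compact parameter sets. With $\alpha=1/2$, it includes homogeneous halfspaces with constant label noise and Gaussian covariates. Every model on a finite alphabet also has finite dimension.

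**Theorem 2 (Oracle Inequality).** *Let $\mathcal P$ have dimension at most $D$. There is a constant $C_D\le2^{O(D)}$ with the following property. If $\varepsilon\in(0,1]$ and $N\ge C_D/\varepsilon$, then there is an estimator $\hat\pi$, supported on $\mathcal P$, such that every prior $\pi$ satisfies*

$$\mathbb E\,W(\hat\pi,\pi)\le320\int h(P,\mathcal P)\,d\pi(P)+5\varepsilon+\sqrt{\frac1T\Big(\frac{640}{\varepsilon}\Big)^D\exp\Big(\frac{8C_D^2}{N\varepsilon^2}\Big)} .$$

The proof is in Appendix A. The prior need not be supported on $\mathcal P$.

**Error Decomposition.** The three terms measure misspecification, resolution and sampling error across tasks. The resolution $\varepsilon$ may be far below $N^{-1/2}$. This increases the sampling term exponentially but leaves the misspecification term unchanged.

The construction uses an auxiliary experiment. Given a bounded real function $y$ and an integer $k\ge1$, put

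$$\omega=\frac{1-\mathrm iy}{1+\mathrm iy},\qquad U_Pv=2P(\omega v)-\omega v,\qquad \beta(P)=-\tfrac12\operatorname{Im}P(U_P^k1).\tag{3}$$

The operator $U_P$ is multiplication by a function of modulus one, followed by a reflection. It is therefore unitary on complex $L^2(P)$, and $|\beta(P)|\le1/2$ for every $P$.

The *coin* $(y,k)$ is a random sign with mean $\beta(P)$, and its *cost* is $k+1$. A *coin procedure* is a finite binary decision tree that tosses a coin independently at each internal node and has an output at each leaf. Its cost is the largest total cost along a path. We write $w_Q(P)$ for the probability that it outputs $Q$.

The learner cannot toss these coins. It can, however, estimate the output probabilities without bias.

**Lemma 3 (Simulation).** *Consider a coin procedure with cost at most $K$, where $1\le K\le N$. There are real statistics $\hat w_Q$ of $N$ observations, with $\sum_Q\hat w_Q=1$, such that for every $P$,*

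$$\mathbb E_P\hat w_Q=w_Q(P),\qquad \mathbb E_P\Big(\sum_Q|\hat w_Q|\Big)^2\le\exp(8K^2/N).$$

The next lemma shows that coins locate a task to accuracy $\varepsilon$ at a cost of order $1/\varepsilon$.

**Lemma 4 (Localization).** *Let $\mathcal P$ have dimension at most $D$, and let $\varepsilon\in(0,1]$. There is a coin procedure of cost at most $C_D/\varepsilon$, with $1\le C_D\le 2^{O(D)}$, whose outputs lie in a set $\mathcal Q\subset\mathcal P$ of size at most $(640/\varepsilon)^D$. For every $P$, it satisfies*

$$\sum_{Q\in\mathcal Q}w_Q(P)\,h(P,Q)\le5\varepsilon+320\,h(P,\mathcal P).$$

These lemmas are proved in Appendices B and C. Balancing the terms in the oracle inequality gives the main result.

**Theorem 5.** *Let $\mathcal P$ have dimension at most $D$. There is an estimator such that every prior $\pi$ on $\mathcal P$ satisfies*

$$\mathbb E\,W(\hat\pi,\pi)\le C\Big(\frac1{\sqrt{NL}}+T^{-1/(4D+4)}\Big),$$

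*where $C$ depends only on $D$. In particular, the risk is at most $2C/\sqrt{NL}$ when $T\ge N^{4D+4}$.*

**Proof of Theorem 5.** Take $\varepsilon=\max\{6C_D/\sqrt{NL},\,T^{-1/(4D+4)}\}$. If $\varepsilon>1$, the claim follows from $W\le\sqrt2$. Otherwise Theorem 2 applies, since $L\le N$ implies $N\ge C_D/\varepsilon$. Both $\varepsilon^{-D}$ and the exponential factor are at most $T^{1/4}$. The sampling term is therefore at most $640^{D/2}T^{-1/4}\le640^{D/2}\varepsilon$. The last assertion follows from $1/N\le1/\sqrt{NL}$. ∎

Combining this theorem with (1) and (2) gives a bound on longer prompts.

**Corollary 6.** *Under the assumptions of Theorem 5, let $T\ge N^{4D+4}$. For every $M$, the posterior predictive rule of $\hat\pi$ satisfies*

$$R_{B,M}(\pi,P^M_{\hat\pi})\le2C(B+1)\sqrt{\frac{M}{N\min\{N,\log T\}}}.$$

## 5. Lower Bounds

A one-dimensional submodel suffices to show that the dependence on $N$ and $T$ is optimal.

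**Definition 7 (Analytic Arc).** An analytic arc in $\mathcal P$ is a holomorphic map $\theta\mapsto p_\theta$ from $\{\theta\in\mathbb C:|\theta|<2\}$ into complex $L^1$, with $P_\theta\in\mathcal P$ for $\theta\in[-1,1]$. We require that, for some $A,a>0$ and some event $\mathcal E$,

$$\|p_\theta\|_1\le e^{A(\operatorname{Im}\theta)^2}\ \text{ on the disc},\qquad \frac{d}{d\theta}P_\theta(\mathcal E)\ge a\ \text{ on }[-1,1].$$

The arc is a *segment* if $p_\theta$ is affine in $\theta$.

After rescaling a small parameter interval, nondegenerate exponential families and logistic regression with bounded covariates contain analytic arcs. If $\mathcal P$ contains all mixtures of two distinct distributions $Q_0,Q_1$, then it contains the segment $p_\theta=(q_0+q_1)/2+\theta(q_1-q_0)/8$.

**Theorem 8.** *Suppose that $\mathcal P$ contains a segment, or that it contains an analytic arc and $\log T\le N$. There are $c',C'>0$, depending only on the arc, such that*

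$$\inf_{\hat\pi}\sup_\pi\mathbb E\,W(\hat\pi,\pi)\ge\frac{c'}{\sqrt{NL}},\qquad \inf_{\hat P}\sup_\pi R_{B,M}(\pi,\hat P)\ge\frac1{50}\quad\text{for }M\ge C'NL.$$

*The suprema are over priors on $\mathcal P$.*

The proof, in Appendix D, uses the classical construction with interlacing Chebyshev nodes. For coins, the first bound is due to Tian et al. (2017) and Vinayak et al. (2019).

When Theorems 5 and 8 both apply and $T\ge N^{4D+4}$, the minimax Wasserstein risk has exact order

$$\frac1{\sqrt{N\log T}}+\frac1N .$$

The minimax in-context risk tends to zero for $M=o(NL)$ and stays bounded away from zero for $M\ge C'NL$.

## 6. Prior Estimation Beyond Finite Dimension

The constant $C_D$ is exponential in $D$, and many useful classes have no finite doubling dimension. We now give a different construction that depends only on covering numbers. It begins with a local extrapolation from $m$ observations to $2m$.

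**Lemma 9.** *Fix a distribution $Q$, integers $1\le k\le m/2$, and $\Phi:\mathcal Z^{2m}\to[-1,1]$. There is $\Psi:\mathcal Z^m\to\mathbb R$ with $\|\Psi\|_\infty\le256^k$ such that, for every $P$,*

$$|P^m\Psi-P^{2m}\Phi|\le3\cdot2^{-k}\exp\{120\,m\,h^2(P,Q)\}.$$

The proof, in Appendix E, uses a truncated von Mises expansion, as in the theory of higher-order influence functions (Robins et al., 2008). If $Q$ is estimated from a much larger block of the same prompt, the exponential factor has a controlled expectation. We can then shorten a prompt by a fixed fraction and repeat.

**Lemma 10.** *Let $r>0$, $\lambda\ge\mathcal H(r)+2Mr^2+2$ and $\rho=\max\{1,M/N\}^{10^6}$. Suppose that $N\ge10^7\rho\lambda$. For every $\Phi:\mathcal Z^M\to[-1,1]$, there is $\Psi:\mathcal Z^N\to\mathbb R$ with*

$$\|\Psi\|_\infty\le e^{35\rho\lambda},\qquad \sup_{P\in\mathcal P}|P^N\Psi-P^M\Phi|\le e^{-\lambda}.$$

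The proof is in Appendix F.

**Theorem 11.** *There are universal constants $c,C>0$ with the following property. Let $\mathcal P$ be any model, let $\varepsilon\in(0,1]$, and put $D_\varepsilon=\mathcal H(\varepsilon)+\log(e/\varepsilon)$. If*

$$L\ge CD_\varepsilon\qquad\text{and}\qquad\varepsilon^2\ge\frac{D_\varepsilon}{N}\Big(\frac{CD_\varepsilon}{L}\Big)^c,$$

*then some estimator satisfies $\mathbb E\,W(\hat\pi,\pi)\le30\varepsilon$ for every prior on $\mathcal P$.*

For example, suppose that $\mathcal H(\varepsilon)\lesssim v\log(e/\varepsilon)$. This holds for binary conditional probabilities of pseudo-dimension $v\ge1$ under any fixed covariate law. When $L$ exceeds a sufficiently large multiple of $v\log N$, the risk is at most a constant times

$$\sqrt{\frac{v\log N}{N}}\,\Big(\frac{v\log N}{L}\Big)^{c/2}.$$

If instead $\mathcal H(\varepsilon)\lesssim\varepsilon^{-s}$ and $\log T\ge N$, the risk is $O(N^{-(1+c)/(2+s+cs)})$. This is polynomially smaller than the single-task rate $N^{-1/(2+s)}$.

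**Proof of Theorem 11.** Take $c=10^{-6}$, $M=\lfloor D_\varepsilon/\varepsilon^2\rfloor$, $r=\varepsilon$ and $\lambda=5D_\varepsilon$. The assumptions give $\rho\lambda\le5L/C$. For large $C$, Lemma 10 applies, and

$$e^{35\rho\lambda}\,T^{-1/2}\le T^{-1/4}\le e^{-\lambda}.$$

Let $\hat Q$ be the estimator of Lemma 13 in Appendix F, based on $M$ observations and an $\varepsilon$-net. Since $M\ge D_\varepsilon/(2\varepsilon^2)$, Jensen's inequality gives $\mathbb E_Ph^2(P,\hat Q)\le640\varepsilon^2$. The law $\nu$ of $\hat Q$ under $P_\pi^M$ therefore satisfies $W(\nu,\pi)\le26\varepsilon$.

Apply Lemma 10 to each indicator $\mathbf 1\{\hat Q=Q\}$, and average the resulting statistics over the $T$ prompts. The vector $\bar\nu$ of averages satisfies

$$\mathbb E\|\bar\nu-\nu\|_1\le2e^{\mathcal H(\varepsilon)-\lambda}\le2\varepsilon.$$

Let $\hat\pi$ be a probability vector nearest to $\bar\nu$ in $\ell_1$. Then $W(\hat\pi,\nu)\le\sqrt2\,\mathrm{TV}(\hat\pi,\nu)\le\sqrt2\|\bar\nu-\nu\|_1$. The triangle inequality completes the proof. ∎

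## 7. Discussions

In finite-dimensional models, the gain from pooling tasks is a consequence of Hellinger geometry. Its two regimes come from the two constraints in Lemma 3. A procedure of cost $K$ reaches accuracy of order $1/K$. Simulating it requires $K\le N$, and averaging out its variance requires $K^2/N\lesssim\log T$.

The optimal dependence on dimension remains open. Theorem 5 has the sharp dependence on $N$ and $T$ but an exponential constant. Theorem 11 depends polynomially on the entropy but has a very small exponent. We do not know whether a bound of order $D/\sqrt{NL}$ holds for all models. Particular models without an analytic arc, such as noiseless thresholds, can also admit faster rates.

Our results concern statistical possibility. They require a known model, so an unknown covariate law must be included in $\mathcal P$. Whether a transformer trained by gradient descent can extrapolate to the length $N\min\{N,\log T\}$ is a separate question.

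## Appendix A. Proof of Theorem 2

Apply Lemma 3, with $K=C_D/\varepsilon$, to the procedure of Lemma 4. Define

$$\nu=\int w(P)\,d\pi(P),\qquad\bar w=\frac1T\sum_{t=1}^T\hat w(S_t).$$

Drawing $P\sim\pi$ and then $Q\sim w(P)$ couples $\pi$ with $\nu$. By Lemma 4,

$$W(\nu,\pi)\le5\varepsilon+320\int h(P,\mathcal P)\,d\pi(P).$$

The vectors $\hat w(S_t)$ are independent with mean $\nu$. By Cauchy–Schwarz and Lemma 3,

$$\mathbb E\|\bar w-\nu\|_1\le\Big(\frac{|\mathcal Q|}{T}\sum_Q\mathbb E\hat w_Q^2\Big)^{1/2}\le\Big(\frac{|\mathcal Q|}{T}e^{8K^2/N}\Big)^{1/2}.$$

Let $u$ be the total negative mass of $\bar w$. Its positive part $\bar w_+$ has mass $1+u$, so $\hat\pi=\bar w_+/(1+u)$ is a probability vector. We have $\|\hat\pi-\bar w_+\|_1=u$ and $\|\bar w_+-\nu\|_1=\|\bar w-\nu\|_1-u$. Hence

$$W(\hat\pi,\nu)\le\|\hat\pi-\nu\|_1\le\|\bar w-\nu\|_1 .$$

Combining the three bounds proves the theorem. ∎

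## Appendix B. Proof of Lemma 3

Split the observations into batches of size $b=\lfloor N/K\rfloor\ge N/(2K)$. In this proof, $\|\cdot\|$ is the $L^2(P)$ norm.

**Step 1. One coin.** For a coin $(y,k)$, let $\hat P_1,\dots,\hat P_{k+1}$ be the empirical measures of $k+1$ batches. Define

$$\hat v_0=1,\qquad\hat v_\ell=2\hat P_\ell(\omega\hat v_{\ell-1})-\omega\hat v_{\ell-1},\qquad\hat\beta=-\tfrac12\operatorname{Im}\hat P_{k+1}\hat v_k .$$

Given the earlier batches, $\hat v_\ell=U_P\hat v_{\ell-1}+\xi_\ell$. Here $\xi_\ell$ is a random constant function with conditional mean zero and conditional second moment at most $4\|\hat v_{\ell-1}\|^2/b$. Since $U_P$ is unitary,

$$\mathbb E\hat v_k=U_P^k1,\qquad\mathbb E\|\hat v_k\|^2\le(1+4/b)^k .$$

In particular $\mathbb E\hat\beta=\beta(P)$. Using $\|U_P^k1\|=1$ and the independence of the last batch, we obtain

$$4\,\mathbb E(\hat\beta-\beta)^2\le\frac{\mathbb E\|\hat v_k\|^2}{b}+\mathbb E\|\hat v_k-U_P^k1\|^2=\Big(1+\frac1b\Big)\mathbb E\|\hat v_k\|^2-1\le e^{4(k+1)/b}-1 .$$

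Give the two outcomes the weights $(1\pm\hat\beta)/2$. These sum to one and are unbiased for the outcome probabilities. Their absolute values sum to $\max\{1,|\hat\beta|\}$. If $|\hat\beta|>1$, then $|\hat\beta|\le2|\hat\beta-\beta|$, because $|\beta|\le1/2$. Therefore

$$\mathbb E\max\{1,\hat\beta^2\}\le e^{4(k+1)/b}.\tag{4}$$

**Step 2. The tree.** Each node uses the batches immediately following those used by its ancestors. No path needs more than $Kb\le N$ observations. Give a leaf the product of the weights along its path, and let $\hat w_Q$ be the total weight of the leaves with output $Q$. The leaf weights sum to one. The factors on each path are independent, so $\hat w_Q$ is unbiased.

For a node $x$, let $V_x$ be the sum of the absolute leaf weights in the subtree rooted at $x$. If its children are $x_\pm$, then

$$V_x=\tfrac12|1+\hat\beta|\,V_{x_+}+\tfrac12|1-\hat\beta|\,V_{x_-}.$$

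The pair $(V_{x_+},V_{x_-})$ is independent of $\hat\beta$. Minkowski's inequality, conditionally on $\hat\beta$, and (4) give

$$\mathbb EV_x^2\le e^{4(k+1)/b}\max\{\mathbb EV_{x_+}^2,\mathbb EV_{x_-}^2\}.$$

By induction, the second moment at the root is at most $e^{4K/b}\le e^{8K^2/N}$. ∎

## Appendix C. Proof of Lemma 4

### C.1 A Supporting Lemma

For distinct $Q_0,Q_1$, define, with $0/0=0$,

$$\Delta=h(Q_0,Q_1),\qquad\psi=\frac{\sqrt{q_1}-\sqrt{q_0}}{\sqrt{q_1}+\sqrt{q_0}},\qquad\tau=\frac{Q_0\psi+Q_1\psi}2 .$$

**Lemma 12.** *If $h(P,Q_j)\le\Delta/10$ for some $j\in\{0,1\}$, then*

$$P\psi^2\le1.21\Delta^2,\qquad0.29\Delta^2\le(-1)^{j+1}(P\psi-\tau)\le0.71\Delta^2 .\tag{5}$$

*Moreover, the coin with $y=(\psi-\tau)/(100\Delta)$ and $k=\lceil100/\Delta\rceil$ satisfies $(-1)^{j+1}\beta(P)\ge1/5$.*

**Proof.** Direct calculation gives $|\psi|\le1$, $Q_1\psi-Q_0\psi=\Delta^2$ and $\|\psi\sqrt{q_j}\|_2\le\Delta$. Thus $\|\psi\sqrt p\|_2\le1.1\Delta$, and

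$$|P\psi-Q_j\psi|\le h(P,Q_j)\,\|\psi(\sqrt p+\sqrt{q_j})\|_2\le0.21\Delta^2 .$$

This proves (5).

Put $\mu=Py$ and $\sigma^2=Py^2$. From (5) and $\Delta\le\sqrt2$, we get $\sigma\le0.015$ and $0.58\le2k|\mu|\le1.45$. The sign of $\mu$ is $(-1)^{j+1}$.

For $u=1+\mathrm iy$, definition (3) gives $U_Pu=u-2\mathrm i\mu$. Hence

$$U_Pu-e^{-2\mathrm i\mu}u=(1-2\mathrm i\mu-e^{-2\mathrm i\mu})u+2\mathrm i\mu(u-1).$$

Its $L^2(P)$ norm is at most $2\sqrt2\mu^2+2|\mu|\sigma\le5|\mu|\sigma$. Telescoping over $k$ steps and using $\|u-1\|=\sigma$, we find

$$\|U_P^k1-e^{-2\mathrm ik\mu}\|\le2\sigma+5k|\mu|\sigma<0.09 .$$

Thus $|2\beta(P)-\sin(2k\mu)|<0.09$. Since $\sin(2k|\mu|)>0.54$, the claim follows. ∎

### C.2 The Procedure

Let $r_j=2^{1-j}$, and let $J\ge1$ be the first index with $r_J\le\varepsilon$. Then $r_J>\varepsilon/2$.

Choose a maximal subset $\mathcal Q_j\subset\mathcal P$ whose pairwise distances exceed $r_j/40$. It is an $(r_j/40)$-net. By iterating Definition 1, a ball of radius $R\ge s$ contains at most $(4R/s)^D$ points with pairwise distances exceeding $s$. In particular, $|\mathcal Q_J|\le(640/\varepsilon)^D$.

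Start from a fixed $Q^{(0)}\in\mathcal P$. At stage $j=1,\dots,J$, proceed as follows.

1. The candidates are the points of $\mathcal Q_j$ within distance $3r_j$ of $Q^{(j-1)}$. There is at least one candidate, and there are at most $480^D$.
2. Every pair of candidates at distance at least $r_j/2$ plays a match. The winner is decided by the majority of $n_j$ tosses of the coin in Lemma 12. Here $n_j$ is the smallest positive odd integer with $480^De^{-n_j/50}\le4^{-(J-j+1)}$.
3. Let $Q^{(j)}$ be the first undefeated candidate in a fixed order. If there is none, take the first candidate.

The output is $Q^{(J)}$.

**Cost.** Each coin at stage $j$ costs at most $202/r_j$, and $n_j=O(D+J-j+1)$. Since $r_j=2^{J-j}r_J$, the total cost is at most $2^{O(D)}/\varepsilon$.

**Accuracy.** Put $d=h(P,\mathcal P)$. Initially $h(P,Q^{(0)})\le r_0$.

Suppose that $h(P,Q^{(j-1)})\le r_{j-1}$ and $d\le r_j/40$. Some $Q^*\in\mathcal Q_j$ is within $r_j/20$ of $P$, and it is a candidate. Lemma 12 applies to each of its matches. By Hoeffding's inequality, it loses a given match with probability at most $e^{-n_j/50}$. It therefore wins all its matches with conditional probability at least $1-4^{-(J-j+1)}$. On that event, every undefeated candidate is within $r_j/2$ of $Q^*$, so $h(P,Q^{(j)})\le r_j$.

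Now let $j$ be the first stage, if there is one, at which $h(P,Q^{(j)})>r_j$. Stage $\ell$ moves the estimate by at most $3r_\ell$, so

$$h(P,Q^{(J)})\le r_{j-1}+3\sum_{\ell\ge j}r_\ell\le8r_j .$$

If $r_j<40d$, this is at most $320d$. Otherwise the probability of a first failure at stage $j$ is at most $4^{-(J-j+1)}$. Consequently,

$$\mathbb E\,h(P,Q^{(J)})\le r_J+320d+8r_J\sum_{j=1}^J2^{J-j}4^{-(J-j+1)}\le5\varepsilon+320d .\qquad∎$$

## Appendix D. Proof of Theorem 8

Let $k\ge100$ be an integer. For $b\in\{0,1\}$, let $\pi_b$ be the law of $P_{\cos\varphi}$, where $\varphi$ is uniform on $\{(2j+b)\pi/k:0\le j<k\}$.

**Step 1. The pretraining laws are close.** The $L^1$-valued function $F(\varphi)=p_{\cos\varphi}^{\otimes N}$ is $2\pi$-periodic and holomorphic in a neighborhood of the strip $|\operatorname{Im}\varphi|\le1$. On that strip, $|\operatorname{Im}\cos\varphi|\le2|\operatorname{Im}\varphi|$. Shifting the contour of integration bounds its Fourier coefficients by

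$$\|F_\ell\|_1\le\exp(-|\ell|v+4ANv^2),\qquad0\le v\le1.$$

Averaging the Fourier series over the angles gives $p_{\pi_b}^N=\sum_{\ell\in\mathbb Z}(-1)^{b\ell}F_{\ell k}$.

If $\log T\le N$, choose $v=\sqrt{(\log T)/N}$ and $k=\max\{100,\lceil(4A+3)\sqrt{N\log T}\rceil\}$. Then

$$\mathrm{TV}(P^N_{\pi_0},P^N_{\pi_1})\le\sum_{\ell\text{ odd}}\|F_{\ell k}\|_1\le4T^{-3}\le\frac1{2T}.$$

If $\log T>N$, the arc is a segment by assumption, so $F$ is a trigonometric polynomial of degree at most $N$. With $k=\max\{100,N+1\}$, the two laws coincide.

In both cases $k=O(\sqrt{NL})$, and the laws of the full data set are within total variation distance $1/2$.

**Step 2. The targets are separated.** The priors are supported on the nodes $\cos(j\pi/k)$, $0\le j\le k$, with $j$ even for $\pi_0$ and odd for $\pi_1$. Call a node interior if $j\pi/k\in[\pi/20,19\pi/20]$. Interior nodes have mass at least $0.9-2/k\ge7/8$ under each prior. Each is at distance at least $(\pi/k)\sin(\pi/25)\ge1/(3k)$ from every other node.

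Since $h(P_\theta,P_{\theta'})\ge|P_\theta(\mathcal E)-P_{\theta'}(\mathcal E)|\ge a|\theta-\theta'|$, we get

$$W(\pi_0,\pi_1)\ge\frac{7a}{24k}.$$

From $M$ observations, choose the node whose probability of $\mathcal E$ is closest to the empirical frequency. An interior node is misidentified with probability at most $2\exp\{-Ma^2/(18k^2)\}$. This is at most $1/16$ for $M\ge C'NL$. The parity of the chosen node then identifies $b$ with error at most $3/16$ under each prior. Therefore $\mathrm{TV}(P^M_{\pi_0},P^M_{\pi_1})\ge5/8$.

**Step 3. Conclusion.** By Step 1 and Le Cam's two-point inequality, the minimax risk in any metric is at least one quarter of the distance between the targets. This gives the Wasserstein bound. It also gives total variation risk at least $5/32$ at length $M$. By (2) and Jensen's inequality, the in-context risk is at least $(5/32)^2>1/50$. ∎

## Appendix E. Proof of Lemma 9

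Write $h=h(P,Q)$. Symmetrizing $\Phi$ does not change $P^{2m}\Phi$, so assume that $\Phi$ is symmetric. Define

$$\phi_j(z_1,\dots,z_j)=\Big(\bigotimes_{\ell=1}^j(\delta_{z_\ell}-Q)\otimes Q^{2m-j}\Big)\Phi,$$

$$V_j=\sum_{S\subset[m],\,|S|=j}\phi_j(z_S),\qquad\Psi_0=\sum_{j=0}^k\binom{2m}j\binom mj^{-1}V_j,$$

where $[m]=\{1,\dots,m\}$. Let $\Psi$ be $\Psi_0$ clipped to $[-256^k,256^k]$. With $a_j=\binom{2m}jP^j\phi_j$, we have

$$P^m\Psi_0=\sum_{j\le k}a_j,\qquad\sum_{j=0}^{2m}a_j\zeta^j=\big(Q+\zeta(P-Q)\big)^{\otimes2m}\Phi\quad(\zeta\in\mathbb C).\tag{6}$$

**Step 1. Decomposing $P$.** Write $P=(1+g)Q+P'$, where $(1+g)q=\min\{p,2q\}$ and $p'=(p-2q)_+$. Set $g=0$ where $q=0$, and let $\eta$ be the mass of $P'$. Then

$$|g|\le1,\qquad Qg=-\eta,\qquad Qg^2\le6h^2,\qquad\eta\le12h^2 .$$

The third bound follows from $|g|\sqrt q\le(1+\sqrt2)|\sqrt p-\sqrt q|$. The fourth follows from $(\sqrt p-\sqrt q)^2\ge p/12$ on $\{p>2q\}$.

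**Step 2. Truncating the expansion.** Put $g_0=g+\eta$. Then $Qg_0=0$, $Qg_0^2\le6h^2$, and

$$Q+\zeta(P-Q)=(1+\zeta g_0)Q+\zeta(P'-\eta Q).$$

Let $|\zeta|=2$. By Cauchy–Schwarz, the $n$-fold product of the first summand has variation norm at most $(1+24h^2)^{n/2}$. The second summand has variation norm at most $48h^2$. Expanding the product in (6) bounds the modulus of that polynomial on $|\zeta|=2$ by

$$e^{24mh^2}(1+48h^2)^{2m}\le e^{120mh^2}.$$

Cauchy's estimate gives $|a_j|\le2^{-j}e^{120mh^2}$. Hence

$$|P^m\Psi_0-P^{2m}\Phi|\le2^{-k}e^{120mh^2}.\tag{7}$$

**Step 3. Clipping.** Expand $P^m$ according to the set $I\subset[m]$ of coordinates integrated against $P'$. Fix their values $z_I$.

For $S_1\subset I$, consider the terms of $V_j$ with $S\cap I=S_1$. Their sum is the Hoeffding component of order $j-|S_1|$, under $Q^{m-|I|}$, of a function bounded by $2^{|S_1|}$. That function is obtained from $\Phi$ by integrating against $\delta_{z_\ell}-Q$ for $\ell\in S_1$, keeping the coordinates in $[m]\setminus I$, and integrating all others against $Q$. Hoeffding components are orthogonal projections. Summing over $S_1$ therefore gives

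$$\|V_j(z_I,\cdot)\|_{L^2(Q^{m-|I|})}\le3^{|I|}.$$

Also, $Q(1+g)^4\le1+4Qg+11Qg^2\le1+66h^2$. By Hölder's inequality,

$$P^m|V_j|^{3/2}\le\sum_{I\subset[m]}\eta^{|I|}\,3^{3|I|/2}(1+66h^2)^{m/4}\le e^{120mh^2}.$$

For $j\le m/2$, we have $\binom{2m}j/\binom mj\le4^j$. Minkowski's inequality now gives $P^m|\Psi_0|^{3/2}\le2\cdot8^ke^{120mh^2}$. Thus

$$P^m|\Psi-\Psi_0|\le16^{-k}P^m|\Psi_0|^{3/2}\le2\cdot2^{-k}e^{120mh^2}.$$

Together with (7), this proves the lemma. ∎

## Appendix F. Proof of Lemma 10

### F.1 A Supporting Lemma

The following is a standard property of the testing estimators of Birgé (2006). We include a proof to fix the constants.

**Lemma 13.** *For $n\ge1$ and $r>0$, there is an estimator $\hat Q$ based on $n$ observations, with values in a smallest $r$-net, such that every $P\in\mathcal P$ satisfies*

$$\mathbb E_P\exp\{nh^2(P,\hat Q)/160\}\le2\exp\{\mathcal H(r)+2nr^2\}.$$

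**Proof.** Decide the match between two net points by the sign of the empirical mean of $\psi-\tau$, breaking ties in a fixed way. If $h(P,Q_j)\le\Delta/10$, then (5) and Bernstein's inequality show that $Q_j$ loses with probability at most $e^{-n\Delta^2/40}$.

Let $s(Q)$ be the largest distance from $Q$ to a net point that beats it, or zero if there is none. Choose $\hat Q$ to minimize $s$, and let $Q^*$ be a net point within $r$ of $P$. Either $\hat Q=Q^*$ or one beats the other, so $h(\hat Q,Q^*)\le s(Q^*)$. Treating distances below and above $10r$ separately gives

$$\mathbb E_P\,e^{ns(Q^*)^2/80}\le e^{100nr^2/80}+e^{\mathcal H(r)}.$$

The claim follows from $h^2(P,\hat Q)\le2r^2+2s(Q^*)^2$. ∎

### F.2 Shortening the Prompt

If $M\le N$, take $\Psi=\Phi$ and ignore the extra observations. Assume from now on that $M>N$.

Suppose that $\Phi_j$ is a statistic of $n$ observations, with $N<n\le M$, and that $\|\Phi_j\|_\infty\le e^{\lambda_j}$, where $\lambda_j=35^j\lambda$. Initially $\Phi_0=\Phi$ and $n=M$. Put

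$$m=\lfloor10^{-5}n\rfloor,\qquad k=\lceil5\lambda_j\rceil\le6\lambda_j .$$

We verify below that $k\le m/2$.

Compute $\hat Q$ from the first $n-2m$ observations. Holding these observations fixed, apply Lemma 9 to $e^{-\lambda_j}\Phi_j$ as a function of the last $2m$, with $Q=\hat Q$. Multiply the result by $e^{\lambda_j}$. This defines a statistic $\Phi_{j+1}$ of $n-m$ observations. It is measurable, since $\hat Q$ takes finitely many values and the construction uses only integration and clipping. Moreover,

$$\|\Phi_{j+1}\|_\infty\le256^ke^{\lambda_j}\le e^{35\lambda_j}.$$

Since $120m\le(n-2m)/160$, Lemma 13 gives, for every $P\in\mathcal P$,

$$|P^{n-m}\Phi_{j+1}-P^n\Phi_j|\le6\cdot2^{-k}e^{\lambda_j+\mathcal H(r)+2Mr^2}\le2^{-k}e^{2\lambda_j}\le e^{-1.4\lambda_j}.$$

Stop at the first index $J$ at which the length is at most $N$. Before that point, $m\ge5\cdot10^{-6}n$. Therefore $J-1\le2\cdot10^5\log(M/N)$, and $35^{J-1}\le\rho$. At every step,

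$$k\le6\rho\lambda\le6\cdot10^{-7}N\le m/2,$$

as required. The final statistic is bounded by $e^{35\rho\lambda}$. Since $\lambda\ge2$, its total bias is at most $\sum_{j\ge0}e^{-1.4\cdot35^j\lambda}\le e^{-\lambda}$. ∎
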